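\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE A Rademacher Theorem on Whole Fibres\\[4pt] for Maps with Semialgebraic Values}
\end{center}
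\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Let $F$ be a locally Lipschitz set-valued map between Euclidean spaces whose values are closed semialgebraic sets. We prove that for almost every $x$ and for \emph{every} $y\in F(x)$, the graphical derivative of $F$ at $(x,y)$ is the sum of a linear map and the tangent cone to $F(x)$ at $y$. In particular, it is a convex process whenever this cone is convex. No bound on the complexity of the values and no tameness of the graph is assumed. The same holds for closed complex analytic values of pure dimension, and for isotropically Lipschitz maps with convex compact values. It fails for real analytic values: we construct a Lipschitz map whose values are planar convex bodies with real analytic boundary, and which has points of nondifferentiability on every fibre. The exposed points of this map can be given any modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$.

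\vspace{0.5cm}

\noindent\textit{AMS Subject Classification}: 49J53, 49J52, 26E25, 14P10, 32B20

\section{Introduction}

By Rademacher theorem, a Lipschitz function between Euclidean spaces has a derivative outside a null set. Consider now a set-valued map $F:\R^d\tto\R^\ell$ which is Lipschitz, that is,
\[
F(x)\subset F(x')+\kappa\,|x-x'|\,\mathrm{B}\qquad\text{for all }x,x',
\]
where $\mathrm B$ stands for the closed unit ball. Its graphical derivative $DF(x,y)$ at a point $(x,y)$ with $y\in F(x)$ is the map whose graph is the tangent cone to the graph of $F$ there. Following Daniilidis and Quincampoix \cite{DQ}, we call $F$ \textit{differentiable} at $(x,y)$ if this cone is convex, so that $DF(x,y)$ is a convex process.

Two extensions of Rademacher theorem are given in \cite{DQ}. If the values are simplices whose vertices are Lipschitz functions of $x$, then $F$ is differentiable for almost all $x$ and \emph{all} $y\in F(x)$. If the values are strictly convex bodies whose exposed points are uniformly Lipschitz in $x$ (\textit{isotropically Lipschitz} maps), then $F$ is differentiable for almost all $x$ and \emph{almost all} $y\in\partial F(x)$. Whether the isotropic assumption is essential is left open there.

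The gap between ``all $y$'' and ``almost all $y$'' matters. Vertices, singular points and minimizers of a given cost typically form null subsets of $\partial F(x)$, and these are the points where a derivative is needed. We show that differentiability on whole fibres follows from the geometry of the individual values. Our main result (Theorem~\ref{main}) implies that \emph{if $F$ is locally Lipschitz and each value is a closed semialgebraic set, then for almost every $x$ and every $y\in F(x)$ there is a linear map $A$ such that}
\begin{equation}\label{split}
DF(x,y)(u)=Au+T_{F(x)}(y)\qquad\text{for all }u\in\R^d .
\end{equation}
At such points $F$ is differentiable exactly when the tangent cone $T_{F(x)}(y)$ is convex. The values may be singular and nonconvex, their dimension and complexity may vary, and no description of them that is regular in $x$ is given. The same conclusion holds for complex analytic values of pure dimension, although these do not depend on finitely many parameters. One consequence, for compact semialgebraic values, is an envelope formula with a single exceptional set for all $C^1$ costs (Corollary~\ref{envelope}).

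In contrast, the result is false for \emph{real} analytic values, even for smooth strictly convex ones in the plane (Theorem~\ref{counter}). This example also determines the role of the isotropic assumption. For convex compact values, that assumption yields \eqref{split} on almost every whole fibre (Theorem~\ref{iso}), and it cannot be relaxed to any modulus $\omega$ with $\omega(t)/t\to\infty$.

The closest earlier result is due to Daniilidis and Pang \cite{DP} (see also \cite{P}, \cite{I}). They obtain linear approximations on generic fibres when the \emph{graph} of $F$ is semialgebraic, by stratifying it and applying Sard theorem. Here the graph can be that of an arbitrary Lipschitz function, so neither tool is available. For finite values counted with multiplicities, a Rademacher theorem is due to Almgren (see \cite{DS}, \cite{Go}). We borrow two techniques: a Lebesgue point argument from metric differentiation \cite{K}, \cite{AK}, and desingularization by Jacobian minors, as used by Wilkie \cite{Wi} and Gabrielov \cite{Ga}.

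The paper proceeds as follows. After the preliminaries, Section~\ref{sec3} gives a differentiability criterion for arbitrary closed values, valid on almost every whole fibre. In Section~\ref{sec4} we verify it for analytic equations with a Lipschitz parameter. The key step is a substitute for the genericity of Whitney's condition~(a) \cite{Wh}, obtained by viewing a limit of normals as a critical point in a space of jets. In Section~\ref{sec5} we recover such equations from the values alone, which proves the main theorem. Section~\ref{sec6} contains the isotropic case and the counterexample.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for the open ball. A ball is \textit{rational} if its center and radius are rational. The tangent cone to a set $K$ at $y\in K$ is
\[
T_K(y):=\{v:\ \exists\, t_k\searrow0,\ \exists\, v_k\to v\ \text{ with } y+t_kv_k\in K\},
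\]
and the graphical derivative is defined by $\gph DF(x,y):=T_{\gph F}(x,y)$.

All set-valued maps $F:\R^d\tto\R^\ell$ in this paper have closed values, and we put
\[
\varphi(x,z):=\dist(z,F(x)).
\]
We say that $(\bar x,\bar y)\in\gph F$ is an \textit{Aubin point} if there are $\kappa\ge0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that
\[
F(x)\cap V\subset F(x')+\kappa|x-x'|\mathrm B\qquad\text{for all }x,x'\in U.
\]
Equivalently, $\varphi$ is finite and Lipschitz around $(\bar x,\bar y)$, see \cite[9.37]{RW}. If $F$ is locally Lipschitz, then every point of its graph is an Aubin point. A \textit{window} is a product $U\times V$ of rational balls on which $\varphi$ is finite and Lipschitz. There are countably many windows, and they cover the Aubin points.

A set $E\subset\R^d$ is \textit{thick} at $x\in E$ if $\dist(x+u,E)=o(|u|)$. In that case, for all $u\in\R^d$ and $t_k\searrow0$ there are points of $E$ of the form $x+t_ku+o(t_k)$. Every set, measurable or not, is thick at almost all of its points, by the Lebesgue density theorem applied to its closure. A Lipschitz function on $E$ extends to $\R^d$, so it is differentiable relative to $E$ at \emph{a.e.} point of $E$. Its gradient is unique wherever $E$ is thick.

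We shall use two classical facts of real analytic geometry (see \cite{L}, \cite{BM}). The first is that the ring of germs of real analytic functions at a point is Noetherian. The second is the following.

\medskip
(\textit{Curve selection lemma}) Let $S$ be defined in an open set $O\subset\R^n$ by finitely many analytic equations and inequalities, and let $a\in O\cap\overline S$. Then there is an analytic curve $\gamma:(-\eps,\eps)\to O$ with $\gamma(0)=a$ and $\gamma(s)\in S$ for $s>0$.

\section{Distance function and differentiability of set-valued maps}\label{sec3}

We shall prove a property stronger than \eqref{split}: near $y$, the set $F(x+u)$ is to first order a translate of $F(x)$.

\begin{definition}[uniform differentiability]\label{ud}
The map $F$ is \textit{uniformly differentiable} at $(x,y)\in\gph F$, with \textit{velocity} $A\in\R^{\ell\times d}$, if for every $\eps>0$ there is $\delta>0$ such that
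\begin{equation}\label{eq:ud}
|\varphi(x+u,z+Au)-\varphi(x,z)|\le\eps|u|\qquad\text{whenever }|u|<\delta,\ |z-y|<\delta .
\end{equation}
\end{definition}

\noindent The velocity need not be unique. For instance, a line can slide along itself.

\begin{lemma}[form of the derivative]\label{form}
If $F$ is uniformly differentiable at $(x,y)$ with velocity $A$, then \eqref{split} holds. In particular, $F$ is differentiable at $(x,y)$ if and only if $T_{F(x)}(y)$ is convex.
\end{lemma}

\noindent\textbf{Proof.} Let $t_k\searrow0$ and $(u_k,v_k)\to(u,v)$. Using \eqref{eq:ud} at $z=y+t_k(v_k-Au_k)$ we get
\[
\varphi(x+t_ku_k,\,y+t_kv_k)=\varphi\big(x,\,y+t_k(v-Au)\big)+o(t_k).
\]
The left-hand side is $o(t_k)$ for some choice of the sequences if and only if $v\in DF(x,y)(u)$. The right-hand side is $o(t_k)$ for some choice if and only if $v-Au\in T_{F(x)}(y)$. \hfill$\Box$

\bigskip

At an Aubin point we collect the limits of the full gradients of $\varphi$, \emph{keeping $x$ fixed}:
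\[
\Gamma(x,y):=\Big\{\lim_k\nabla\varphi(x,z_k):\ z_k\to y,\ \varphi\text{ is differentiable at }(x,z_k)\Big\}\subset\R^d\times\R^\ell .
\]

\begin{proposition}[criterion on whole fibres]\label{crit}
Let $F:\R^d\tto\R^\ell$ have closed values. There is a null set $\mathcal N\subset\R^d$ such that at every Aubin point $(x,y)$ with $x\notin\mathcal N$ the following are equivalent:

\smallskip\noindent$\mathrm{(i)}$ $F$ is uniformly differentiable at $(x,y)$;

\smallskip\noindent$\mathrm{(ii)}$ the linear span of $\Gamma(x,y)$ contains no vector $(\xi,0)$ with $\xi\ne0$.
\end{proposition}

\noindent\textbf{Proof.} By linear algebra, (ii) means that for some matrix $A$
\begin{equation}\label{eq:A}
\xi+A^Tp=0\qquad\text{for all }(\xi,p)\in\Gamma(x,y).
\end{equation}
Inequality \eqref{eq:ud} gives $|\nabla_x\varphi+A^T\nabla_z\varphi|\le\eps$ at every point of differentiability $(x,z)$ with $|z-y|<\delta$. Hence (i) implies (ii).

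For the converse, associate with each window $U\times V$ and each rational matrix $M$ the function
\[
\rho(x):=\operatorname*{ess\,sup}_{z\in V}\big|\nabla_x\varphi(x,z)+M^T\nabla_z\varphi(x,z)\big| .
\]
It is defined at those $x\in U$ for which $\varphi$ is differentiable at $(x,z)$ for \emph{a.e.} $z\in V$. By the theorems of Rademacher and Fubini, it is defined \emph{a.e.}, measurable and bounded. Let $\mathcal N$ be the union, over these countably many data, of the sets of $x\in U$ at which $\rho$ is undefined or which are not Lebesgue points of $\rho^{d+1}$.

Let $x\notin\mathcal N$, assume \eqref{eq:A} and fix $\eps>0$. Since $\nabla\varphi$ is bounded near $(x,y)$, there is a window $U\times V\ni(x,y)$ such that $|\nabla_x\varphi+A^T\nabla_z\varphi|\le\eps$ at all points of differentiability in $\{x\}\times V$. Take a rational matrix $M$ with $\|M-A\|\le\eps$. As $|\nabla_z\varphi|\le1$, the corresponding function satisfies $\rho(x)\le2\eps$. Choose $\delta>0$ so that the mean of $\rho^{d+1}$ on $B(x,r)$ is at most $(3\eps)^{d+1}$ for all $r<\delta$, and so that $(x+u,z+Mu)\in U\times V$ whenever $|u|<\delta$ and $|z-y|<\delta$.

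The map $(u,z)\mapsto(x+u,z+Mu)$ preserves the Lebesgue measure. Hence, for \emph{a.e.} $z\in B(y,\delta)$, the Lipschitz function $\psi_z(u):=\varphi(x+u,z+Mu)$ satisfies $|\nabla\psi_z(u)|\le\rho(x+u)$ for \emph{a.e.} $u\in B(0,\delta)$. Morrey's inequality \cite[Section~4.5]{EG} on the ball of radius $r=|u|<\delta$ yields
\[
|\psi_z(u)-\psi_z(0)|\le C_d\,r\Big(\frac1{|B(x,r)|}\int_{B(x,r)}\rho^{d+1}\Big)^{1/(d+1)}\le3C_d\,\eps|u| .
\]
By continuity this holds for all $z\in B(y,\delta)$. Replacing $M$ by $A$ adds an error of at most $\eps|u|$, and (i) follows. \hfill$\Box$

\section{Set-valued maps generated by analytic equations}\label{sec4}

In this section $E\subset\R^d$ is an arbitrary bounded set and $\Omega\subset\R^n$ is open.

\begin{definition}[admissible function]
A function $G:E\times\Omega\to\R$ is \textit{admissible} if the functions $G(x,\cdot)$ extend holomorphically to a common open set $\widetilde\Omega\subset\C^n$ containing $\Omega$, and for every compact $K\subset\widetilde\Omega$ there is $\kappa\geq0$ such that
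\[
|G(x,w)-G(x',w)|\le\kappa|x-x'|\qquad\text{for all }x,x'\in E,\ w\in K.
\]
A vector-valued function is admissible if its components are.
\end{definition}

\noindent Sums and products of admissible functions are admissible. So are their partial derivatives in $w$, by the Cauchy estimates.

\begin{lemma}[derivative in the parameter]\label{param}
Let $G$ be admissible. For a.e. $x\in E$, the set $E$ is thick at $x$ and there is a holomorphic map $\nabla_xG(x,\cdot)$ such that, locally uniformly on $\widetilde\Omega$,
\[
G(x',\cdot)=G(x,\cdot)+\nabla_xG(x,\cdot)\cdot(x'-x)+o(|x'-x|)\qquad\text{as }x'\to x\text{ in }E.
\]
\end{lemma}

\noindent\textbf{Proof.} Fix a countable dense set $D\subset\widetilde\Omega$. For \emph{a.e.} $x\in E$, the set $E$ is thick at $x$ and $G(\cdot,w)$ is differentiable at $x$ relative to $E$ for every $w\in D$. Let $x_k\to x$ in $E$ with $(x_k-x)/|x_k-x|\to u$. The holomorphic functions $(G(x_k,\cdot)-G(x,\cdot))/|x_k-x|$ are locally uniformly bounded and converge on $D$ to $\nabla_xG(x,\cdot)\cdot u$. By Montel theorem they converge locally uniformly. Thickness allows us to take $u=e_1,\dots,e_d$, so $\nabla_xG(x,\cdot)$ extends holomorphically from $D$ to $\widetilde\Omega$. For general $u$ the limit is then $\nabla_xG(x,\cdot)\cdot u$ on all of $\widetilde\Omega$, which proves the expansion. \hfill$\Box$

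\bigskip

At such a point $x$ the operator $\nabla_x$ commutes with the derivatives in $w$, and $G$ is differentiable relative to $E\times\Omega$ at every $(x,w)$. For a vector-valued admissible $H$, we write $DH=(\partial_xH,\partial_wH)$ for the Jacobian matrix in this sense.

Given a real-valued admissible $G$, let $Z\subset E\times\Omega$ be its zero set. Let $\mathcal R_G$ be the ring generated by $1$, $G$ and the partial derivatives of $G$ in $w$ of all orders. This ring is countable.

\begin{lemma}[regular equations along a sequence]\label{desing}
For a.e. $x\in E$ the following holds. If $(w_k)$ is a sequence of zeros of $G(x,\cdot)$ converging in $\Omega$, then there are $r\ge0$ and $H\in\mathcal R_G^{\,r}$ such that, for infinitely many $k$,
\[
H(x,w_k)=0,\qquad\operatorname{rank}\partial_wH(x,w_k)=r,\qquad\ker DH(x,w_k)\subset T_Z(x,w_k).
\]
\end{lemma}

\noindent\textbf{Proof.} For each finite tuple $H$ of elements of $\mathcal R_G$ and each rational ball $O\subset\Omega$ set
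\[
E(H,O):=\{x\in E:\ \text{every zero of }H(x,\cdot)\text{ in }O\text{ is a zero of }G(x,\cdot)\}.
\]
(Every point is a zero of the empty tuple.) Discarding a null set, we may assume that Lemma~\ref{param} holds at $x$ for all elements of $\mathcal R_G$, and that each set $E(H,O)$ containing $x$ is thick at~$x$.

Let $w_k\to\bar w$. After a diagonal extraction, each $f\in\mathcal R_G$ satisfies either $f(x,w_k)=0$ for all large $k$, or $f(x,w_k)\ne0$ for all large $k$. Let $\mathcal P$ be the set of functions of the first kind, so that $G\in\mathcal P$. Choose $H=(h_1,\dots,h_r)\in\mathcal P^r$, with $r$ maximal, such that some $r\times r$ minor $\Delta$ of $\partial_wH$ is not in $\mathcal P$. (If $r=0$, then $\Delta=1$.) We may assume that $\Delta$ corresponds to the first $r$ coordinates of $w$.

For $r<j\le n$, let $X_jf$ be the Jacobian determinant of $(h_1,\dots,h_r,f)$ with respect to the coordinates $1,\dots,r,j$. Then $X_j$ is a vector field, equal to $\Delta\,\partial_j$ plus a combination of $\partial_1,\dots,\partial_r$, and $X_jh_i=0$. Hence $X_{r+1},\dots,X_n$ form a frame of the manifold
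\[
\mathcal M:=\{w\in\Omega:\ H(x,w)=0,\ \Delta(x,w)\ne0\},
\]
which contains $w_k$ for large $k$. The maximality of $r$ gives $X_j\mathcal P\subset\mathcal P$.

The ideal of analytic germs at $\bar w$ generated by $\{f(x,\cdot):f\in\mathcal P\}$ is generated by finitely many of these germs, say those of $f_1=G,f_2,\dots,f_s$. Therefore, on one neighborhood of $\bar w$,
\[
X_jf_i(x,\cdot)=\sum_{l=1}^s a_{ijl}\,f_l(x,\cdot)
\]
with analytic coefficients $a_{ijl}$. Along any integral curve of $X_j$ in this neighborhood, $(f_1,\dots,f_s)$ solves a homogeneous linear differential equation. For large $k$, the point $w_k$ lies in this neighborhood and is a common zero of the $f_i$. The composed flows of $X_{r+1},\dots,X_n$ starting from $w_k$ fill a neighborhood of $w_k$ in $\mathcal M$, so $G(x,\cdot)$ vanishes there. Thus $x\in E(H,O)$ for some rational ball $O\ni w_k$.

Fix such $k$ and $O$. Let $(u,\eta)\in\ker DH(x,w_k)$ and $t_j\searrow0$. By thickness there are $x_j=x+t_ju+o(t_j)$ in $E(H,O)$, and we have $H(x_j,w_k+t_j\eta)=o(t_j)$. The maps $H(x_j,\cdot)$ converge in $C^1$ near $w_k$ to the submersion $H(x,\cdot)$. The inverse function theorem, which thus applies uniformly in $j$, provides zeros of $H(x_j,\cdot)$ of the form $w_k+t_j\eta+o(t_j)$. For large $j$ they lie in $O$, so they are zeros of $G(x_j,\cdot)$. Hence $(u,\eta)\in T_Z(x,w_k)$. \hfill$\Box$

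\begin{corollary}[Sard lemma with a Lipschitz parameter]\label{sard}
Let $G:E\times\Omega\to\R$ be admissible. For a.e. $x\in E$ and all $w\in\Omega$,
\[
G(x,w)=0\ \text{ and }\ \nabla_wG(x,w)=0\qquad\Longrightarrow\qquad\nabla_xG(x,w)=0 .
\]
\end{corollary}

\noindent\textbf{Proof.} Apply Lemma~\ref{desing} to the constant sequence $w$. Since $\partial_wH(x,w)$ is onto, for every $u\in\R^d$ there is $\eta$ with $(u,\eta)\in\ker DH(x,w)\subset T_Z(x,w)$. The derivative of $G$ vanishes on $T_Z(x,w)$, whence $\langle\nabla_xG(x,w),u\rangle=0$. \hfill$\Box$

\bigskip

The next statement is the core of the argument. The multipliers $\lambda_k$ in it may be unbounded.

\begin{proposition}[limits of normals]\label{jets}
Let $H:E\times\Omega\to\R^r$ be admissible and let $L\subset\R^n$ be a linear subspace. For a.e. $x\in E$ the following holds. If
\[
H(x,w_k)=0,\qquad w_k\to\bar w\in\Omega\cap L,\qquad DH(x,w_k)^T\lambda_k\to(\bar\xi,\bar q)\in\R^d\times L^\perp
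\]
for some $\lambda_k\in\R^r$, then $\bar\xi=0$.
\end{proposition}

\noindent\textbf{Proof.} For $m\ge0$, let $J_m$ be the set of pairs $(a,b)$ of polynomial curves $a:\R\to\R^n$ and $b:\R\to\R^r$ of degree at most $m$ with $a(0)\in\Omega\cap L$. It is an open subset of a finite-dimensional vector space. Writing $[s^m]$ for the coefficient of $s^m$ in a Taylor series at $0$, we define on $E\times J_m$
\[
\Psi_m(x,a,b):=[s^m]\,\big\langle b(s),H(x,a(s))\big\rangle .
\]
This is a polynomial in the coefficients of $a$ and $b$ and in the derivatives $\partial_w^\alpha H(x,a(0))$, so it is admissible. Let $x$ be a point at which Lemma~\ref{param} holds for $H$ and Corollary~\ref{sard} holds for every~$\Psi_m$.

Consider the semianalytic set
\[
S:=\{(w,\mu,\tau,\xi,q):\ H(x,w)=0,\ \ DH(x,w)^T\mu=\tau\,(\xi,q),\ \ \tau>0\}.
\]
With $\tau_k:=(1+|\lambda_k|)^{-1}$, the points $\big(w_k,\tau_k\lambda_k,\tau_k,DH(x,w_k)^T\lambda_k\big)$ belong to $S$ and have a cluster point. The curve selection lemma gives an analytic curve $(w(s),\mu(s),\tau(s),\xi(s),q(s))$, lying in $S$ for $s>0$, with $w(0)=\bar w$, $\xi(0)=\bar\xi$ and $q(0)=\bar q$. Write $\tau(s)=cs^m+O(s^{m+1})$ with $c>0$ and $m\ge0$. Let $a$ and $b$ be the Taylor polynomials of degree $m$ of $w(s)$ and $\mu(s)$. Then $(a,b)\in J_m$ and, modulo $s^{m+1}$,
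\begin{equation}\label{eq:jet}
H(x,a(s))\equiv0,\qquad\partial_wH(x,a(s))^Tb(s)\equiv cs^m\bar q,\qquad\partial_xH(x,a(s))^Tb(s)\equiv cs^m\bar\xi .
\end{equation}
In particular $\Psi_m(x,a,b)=0$. The derivative of $\Psi_m(x,\cdot)$ at $(a,b)$ in a direction $(\alpha,\beta)$, where $\alpha(0)\in L$, equals
\[
[s^m]\Big(\big\langle\beta(s),H(x,a(s))\big\rangle+\big\langle\partial_wH(x,a(s))^Tb(s),\alpha(s)\big\rangle\Big)=c\,\langle\bar q,\alpha(0)\rangle=0 .
\]
Corollary~\ref{sard} now gives $\nabla_x\Psi_m(x,a,b)=0$. By the last relation in \eqref{eq:jet}, this gradient equals~$c\,\bar\xi$. \hfill$\Box$

\begin{definition}[analytic chart]
An \textit{analytic chart} $(E,O,G)$ of $F$ consists of a bounded set $E\subset\R^d$, an open set $O\subset\R^\ell$ and a real-valued admissible function $G$ on $E\times(O\times\R^m)$, $m\ge0$, with the following property. For each $x\in E$, the projection $\pi(y,s)=y$ is a proper map from the zero set of $G(x,\cdot)$ to $O$, and its image is $F(x)\cap O$. We say that the chart \textit{covers} the points of $E\times O$.
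\end{definition}

\begin{example}\label{ineq}
Suppose that for $x\in E$
\[
F(x)\cap O=\bigcup_{i=1}^N\bigcap_{j=1}^m\{y\in O:\ g_{ij}(x,y)\ge0\}
\]
with admissible $g_{ij}$. Then $G(x,y,s):=\prod_i\sum_j\big(g_{ij}(x,y)-s_j^2\big)^2$ defines an analytic chart.
\end{example}

\begin{theorem}[Rademacher theorem in an analytic chart]\label{chart}
Let $(E,O,G)$ be an analytic chart of a closed-valued map $F$. Then for a.e. $x\in E$, the map $F$ is uniformly differentiable at every Aubin point $(x,y)$ with $y\in O$.
\end{theorem}

\noindent\textbf{Proof.} For any tuples $H^1,\dots,H^N$ of elements of $\mathcal R_G$, consider the system and the subspace
\begin{equation}\label{eq:prod}
H(x,w^1,\dots,w^N):=\big(H^1(x,w^1),\dots,H^N(x,w^N)\big),\qquad L:=\{\pi w^1=\dots=\pi w^N\}.
\end{equation}
There are countably many such pairs $(H,L)$. Fix $x\in E$ outside the null sets given by Proposition~\ref{jets} for these pairs, by Lemma~\ref{desing} and by Proposition~\ref{crit}. Let $(x,y)$ be an Aubin point with $y\in O$. Take nonzero vectors $(\xi^i,p^i)\in\Gamma(x,y)$ and reals $c_i$, $1\le i\le N$, with $\sum c_ip^i=0$. By Proposition~\ref{crit}, it suffices to prove that $\sum c_i\xi^i=0$.

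Fix $i$ and choose $z_k\to y$ with $(\xi_k^i,p^i_k):=\nabla\varphi(x,z_k)\to(\xi^i,p^i)$. Since $\varphi\ge0$, its gradient is zero wherever it exists and $\varphi=0$. So $z_k\notin F(x)$ for large $k$. Let $y_k$ be a nearest point to $z_k$ in $F(x)$. Then $y_k\to y$ and $p^i_k=(z_k-y_k)/|z_k-y_k|$. Write $y_k=\pi w^i_k$ with $G(x,w_k^i)=0$. By properness we may assume that $w^i_k\to w^i$, where $\pi w^i=y$. After a further extraction, Lemma~\ref{desing} gives a tuple $H^i$ such that, for all $k$,
\[
H^i(x,w^i_k)=0\qquad\text{and}\qquad\ker DH^i(x,w_k^i)\subset T_Z(x,w_k^i).
\]
On $Z$ we have $\varphi(x',z_k)\le|z_k-\pi w|$, with equality at $(x',w)=(x,w_k^i)$. Hence
\[
\langle\xi^i_k,u\rangle+\langle p^i_k,\pi\eta\rangle\le0\qquad\text{for all }(u,\eta)\in T_Z(x,w^i_k).
\]
It follows that $(\xi_k^i,\pi^Tp_k^i)$ is orthogonal to $\ker DH^i(x,w_k^i)$, so it equals $DH^i(x,w^i_k)^T\lambda_k^i$ for some~$\lambda_k^i$.

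Renumber each of these $N$ sequences by $k=1,2,\dots$, and set $w_k:=(w_k^i)_i$ and $\lambda_k:=(c_i\lambda_k^i)_i$. With $H$ and $L$ as in \eqref{eq:prod}, the sequence $(w_k)$ converges to a point of $L$, and
\[
DH(x,w_k)^T\lambda_k\longrightarrow\Big(\sum_ic_i\xi^i,\ (c_i\pi^Tp^i)_i\Big).
\]
The second component is orthogonal to $L$, because $\sum c_ip^i=0$. Proposition~\ref{jets} yields $\sum c_i\xi^i=0$. \hfill$\Box$

\section{A Rademacher Theorem for semialgebraic or complex analytic values}\label{sec5}

We now assume no description of $F$ in terms of $x$. The obvious parameters of the values need not inherit any regularity from $F$. For example, the triangles with vertices $(\pm1,0)$ and $(\frac12\sin\log x,\,x)$, $0<x\le1$, form a Lipschitz map, although the third vertex has no limit as $x\to0$.

A closed set $K\subset\R^\ell$ is \textit{semialgebraic near} $y$ if its intersection with some ball centered at $y$ is semialgebraic. When $\R^\ell=\C^n$, we say that $K$ is \textit{complex analytic of pure dimension near} $y$ if its intersection with some open ball centered at $y$ is a pure-dimensional complex analytic subset of that ball. Let us recall the facts about such sets that will be needed.

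\medskip\noindent(A). Let $\K\subset\R$ be a real closed field. A semialgebraic subset of $\R^n$ is \textit{defined over} $\K$ if it can be described by polynomials with coefficients in $\K$. The closure of such a set is defined over $\K$. Finitely many such sets admit a compatible cylindrical decomposition into connected cells defined over $\K$. A closed set defined over $\K$ is a finite union of sets $\{P_1\ge0,\dots,P_m\ge0\}$, where the $P_j$ have coefficients in $\K$. See \cite[Chapters 2 and 5]{BCR}.

\medskip\noindent(B). Let $D\subset\C^q$ and $W\subset\C^{n-q}$ be open balls. Let $K$ be a nonempty analytic subset of $D\times W$ of pure dimension $q$ whose projection to $D$ is proper. Then there are an integer $m\ge1$ (the \textit{degree}) and an analytic set $\Sigma\subsetneq D$ such that, locally over $D\setminus\Sigma$, the set $K$ consists of $m$ disjoint graphs of holomorphic maps $\eta_1,\dots,\eta_m$. Every fibre over $D$ has at least one and at most $m$ points. The coefficients of the polynomial
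\begin{equation}\label{eq:can}
(\eta,\lambda)\in\C^{n-q}\times\C^{n-q}\ \longmapsto\ \prod_{j=1}^m\lambda\cdot\big(\eta-\eta_j(\zeta)\big)
\end{equation}
extend holomorphically to all $\zeta\in D$. A point $(\zeta,\eta)\in D\times W$ lies in $K$ if and only if \eqref{eq:can} vanishes for all $\lambda$. See \cite[\S\S3--4]{Ch}.

\begin{proposition}[charts for semialgebraic values]\label{sa}
The Aubin points $(x,y)$ such that $F(x)$ is semialgebraic near $y$ are covered by countably many analytic charts.
\end{proposition}

\noindent\textbf{Proof.} Let $(\bar x,\bar y)$ be such a point and let $U\times V$ be a window containing it. Take a closed cube $Q\subset V$ with rational vertices and $\bar y\in\operatorname{int}Q$, so small that $f:=\varphi(\bar x,\cdot)|_Q$ is semialgebraic. Let $\K$ be the field of real numbers that are algebraic over $\Q\big(f(z):z\in Q\cap\Q^\ell\big)$. It is real closed.

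\smallskip\noindent\textit{Claim.} The set $F(\bar x)\cap Q$ is defined over $\K$.

\smallskip\noindent The graph of $f$ is semialgebraic of dimension $\ell$, so some nonzero polynomial $P$ satisfies $P(z,f(z))=0$ on $Q$. By continuity it is enough to impose this identity at rational points $z$. There it is a homogeneous linear system over $\K$ in the finitely many coefficients of $P$. We may therefore take $P$ with coefficients in $\K$.

Consider a cylindrical decomposition over $\K$ compatible with $\{P=0\}$ and $Q\times\R$. Above each open cell $D\subset Q$, the set $\{P=0\}$ is a finite union of cells which are disjoint continuous graphs. Since $f$ is continuous and $D$ is connected, the graph of $f|_D$ is one of them. The graph of $f$ is the closure of the union of these graphs. So it is defined over $\K$, and so is the zero set of $f$. The claim is proved.

\smallskip By (A), we can write
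\begin{equation}\label{eq:desc}
F(\bar x)\cap Q=\bigcup_{i=1}^N\bigcap_{j=1}^m\{P_{ij}\ge0\},
\end{equation}
where the $P_{ij}$ have degree at most some $e$ and their coefficients form a vector $\bar a\in\K^\nu$. For $a\in\R^\nu$, let $K_a$ denote the right-hand side of \eqref{eq:desc} with $\bar a$ replaced by $a$.

There are $z_1,\dots,z_r\in Q\cap\Q^\ell$ such that all entries of $\bar a$ are algebraic over $\Q(b(\bar x))$, where
\[
b(x):=\big(\varphi(x,z_1),\dots,\varphi(x,z_r)\big).
\]
The map $b$ is Lipschitz on $U$. Minimal polynomials have simple roots in characteristic zero. Clearing denominators, we thus find polynomials $R_1,\dots,R_\nu$ with integer coefficients such that $\bar a_l$ is a simple root of $R_l(b(\bar x),\cdot)$. The implicit function theorem gives a rational ball $W\ni b(\bar x)$ and rational intervals $I_l\ni\bar a_l$ such that, for $b\in W$, the polynomial $R_l(b,\cdot)$ has exactly one root $\alpha_l(b)$ in $I_l$, and $\alpha=(\alpha_1,\dots,\alpha_\nu)$ is Lipschitz on $W$. Put
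\[
E:=\{x\in U:\ b(x)\in W\ \text{ and }\ F(x)\cap Q=K_{\alpha(b(x))}\}.
\]
Then $\bar x\in E$. Polynomials whose coefficients are Lipschitz on $E$ are admissible, so Example~\ref{ineq} gives an analytic chart $(E,\operatorname{int}Q,G)$ covering $(\bar x,\bar y)$. This chart is determined by $U$, $Q$, $N$, $m$, $e$, $(z_i)$, $(R_l)$, $W$ and $(I_l)$, which range over a countable set. \hfill$\Box$

\begin{proposition}[charts for complex analytic values]\label{ca}
Let $\R^\ell=\C^n$. The Aubin points $(x,y)$ such that $F(x)$ is complex analytic of pure dimension near $y$ are covered by countably many analytic charts.
\end{proposition}

\noindent\textbf{Proof.} Let $(\bar x,\bar y)$ be such a point, let $q$ be the dimension, and let $U\times V$ be a window containing $(\bar x,\bar y)$. The cases $q=0$ and $q=n$ fall under Proposition~\ref{sa}, so assume $0<q<n$.

For an open dense set of complex linear coordinates $y=(\zeta,\eta)\in\C^q\times\C^{n-q}$, the point $\bar y=(\bar\zeta,\bar\eta)$ is isolated in $F(\bar x)\cap\{\zeta=\bar\zeta\}$. Fix such coordinates with coefficients in $\Q(i)$. There are then rational balls $D\ni\bar\zeta$ and $W\ni\bar\eta$, with $\overline D\times\overline W\subset V$, such that $x=\bar x$ satisfies
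\begin{equation}\label{eq:star}
\begin{gathered}
F(x)\cap(D\times W)\text{ is a nonempty analytic subset of $D\times W$ of pure dimension }q,\\
F(x)\cap(\overline D\times\partial W)=\emptyset .
\end{gathered}
\end{equation}
Whenever \eqref{eq:star} holds, the projection to $D$ is proper and (B) applies. Let $m$ be the degree for $\bar x$, and let $E_0$ be the set of $x\in U$ that satisfy \eqref{eq:star} with degree $m$. For $x\in E_0$ we write $\Sigma_x$ and $\eta_j(x,\zeta)$ for the objects in (B), and $c(x,\zeta)$ for the vector of coefficients of \eqref{eq:can}. The function $c$ is bounded on $E_0\times D$. Fix a rational ball $D'\ni\bar\zeta$ with $\overline{D'}\subset D$.

\smallskip\noindent\textit{Claim.} For each $x\in E_0$ there is a constant $C_x$ such that
\begin{equation}\label{eq:coef}
|c(x',\zeta)-c(x,\zeta)|\le C_x|x'-x|\qquad\text{for all }x'\in E_0,\ \zeta\in D'.
\end{equation}

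\noindent By boundedness and compactness, it suffices to prove such an estimate for $x'$ near $x$ and $\zeta$ near a given point $\zeta_0\in D$. Constants below may depend on $x$ and $\zeta_0$.

Suppose first that $\zeta_0\notin\Sigma_x$. Over a small ball $B(\zeta_0,2r)\subset D$ the sheets $\eta_j(x,\cdot)$ are Lipschitz and uniformly separated. Put $D_1:=B(\zeta_0,r)$. Since $U\times V$ is a window, each point $(\zeta,\eta)\in F(x')\cap(D_1\times W)$ lies within $C|x'-x|$ of a point of $F(x)$. For $x'$ near $x$, the latter point belongs to $B(\zeta_0,2r)\times W$, because $F(x)$ is at positive distance from $\overline D\times\partial W$. Therefore
\begin{equation}\label{eq:tube}
|\eta-\eta_j(x,\zeta)|\le C'|x'-x|\qquad\text{for some }j.
\end{equation}
For $x'$ near $x$, this splits $F(x')\cap(D_1\times W)$ into $m$ disjoint parts, which are relatively open and closed. Each part is nonempty, since $(\zeta_0,\eta_j(x,\zeta_0))$ lies within $C|x'-x|$ of $F(x')$. Each part is analytic of pure dimension $q$ and proper over $D_1$, so by (B) it projects onto $D_1$. As the fibres have at most $m$ points in total, each part has exactly one point over each $\zeta\in D_1$. Hence \eqref{eq:tube} matches the sheets of $F(x')$ bijectively with those of $F(x)$. The desired estimate follows on $D_1\setminus\Sigma_{x'}$, and on $D_1$ by continuity.

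Consequently the estimate holds on every compact subset of $D\setminus\Sigma_x$. Now let $\zeta_0\in\Sigma_x$. Take a complex line through $\zeta_0$ on which $\zeta_0$ is an isolated point of $\Sigma_x$, and in it a small closed disc centered at $\zeta_0$ whose boundary misses $\Sigma_x$. The boundaries of all sufficiently small translates of this disc lie in one compact subset of $D\setminus\Sigma_x$. The maximum principle, applied to $c(x',\cdot)-c(x,\cdot)$ on these discs, gives the estimate near $\zeta_0$. The claim is proved.

\smallskip For $k\ge1$, let $E_k$ be the set of $x\in E_0$ for which \eqref{eq:coef} holds with $C_x=k$. Then $\bar x\in E_k$ for some $k$. Let $g_1(x,y),\dots,g_s(x,y)$ be the coefficients of \eqref{eq:can}, viewed as a polynomial in $\lambda$ alone. On $E_k\times O$, where $O:=D'\times W$, they are bounded, holomorphic in $y$ and uniformly Lipschitz in $x$. Set $G:=\sum_l|g_l|^2$. In the real variables $y=a+ib$, this function extends holomorphically as
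\[
(a,b)\in\C^{2n}\ \longmapsto\ \sum_l g_l(x,a+ib)\,\overline{g_l(x,\bar a+i\bar b)}
\]
to the open set where $a+ib$ and $\bar a+i\bar b$ belong to $O$. Thus $G$ is admissible, and by (B) the triple $(E_k,O,G)$ is an analytic chart covering $(\bar x,\bar y)$. It is determined by the coordinates and by $U$, $D$, $D'$, $W$, $m$ and $k$, which range over a countable set. \hfill$\Box$

\bigskip

We can now state the main result.

\begin{theorem}[Rademacher theorem on whole fibres]\label{main}
Let $F:\R^d\tto\R^\ell$ have closed values. There is a null set $\mathcal N\subset\R^d$ with the following property. Let $(x,y)$ be an Aubin point with $x\notin\mathcal N$, and assume that near $y$ the set $F(x)$ is either semialgebraic or complex analytic of pure dimension. Then $F$ is uniformly differentiable at $(x,y)$, and for some linear map~$A$
\[
DF(x,y)(u)=Au+T_{F(x)}(y)\qquad\text{for all }u\in\R^d .
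\]
In particular, a locally Lipschitz map with closed convex semialgebraic values is differentiable at $(x,y)$ for a.e. $x$ and all $y\in F(x)$.
\end{theorem}

\noindent\textbf{Proof.} Apply Theorem~\ref{chart} to each of the countably many charts given by Propositions~\ref{sa} and~\ref{ca}. Let $\mathcal N$ be the union of the exceptional sets, and use Lemma~\ref{form}. \hfill$\Box$

\begin{remark}
For singleton values, Theorem~\ref{main} is the classical Rademacher theorem, which was used in the proof. It also covers every Lipschitz map with finite values or with polytope values. Thus the differentiability assertion of \cite[Proposition~4.1]{DQ} needs neither affine independence, nor Lipschitz vertices, nor a bound on their number.
\end{remark}

\begin{corollary}[envelope formula for all costs at once]\label{envelope}
Let $F$ be locally Lipschitz with nonempty compact semialgebraic values. For a.e. $x$ there are linear maps $A_y$, $y\in F(x)$, with the following property. For every $f\in C^1(\R^\ell)$ and $u\in\R^d$, the function $v(x'):=\min_{F(x')}f$ satisfies
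\[
\lim_{t\searrow0}\frac{v(x+tu)-v(x)}t=\min\big\{\langle\nabla f(y),A_yu\rangle:\ y\in F(x),\ f(y)=v(x)\big\}.
\]
\end{corollary}

\noindent\textbf{Proof.} Let $x\notin\mathcal N$ and let $A_y$ be a velocity at $(x,y)$. For each minimizer $y$ we have $\varphi(x+tu,y+tA_yu)=o(t)$, so the upper limit of the quotient is at most $\langle\nabla f(y),A_yu\rangle$.

Let $t_k\searrow0$ realize the lower limit, and let $y_k$ minimize $f$ on $F(x+t_ku)$. We may assume that $y_k$ converges to some $y$, which then minimizes $f$ on $F(x)$. By \eqref{eq:ud}, $\varphi(x,y_k-t_kA_yu)=o(t_k)$. Hence
\[
v(x)\le f(y_k-t_kA_yu)+o(t_k)=v(x+t_ku)-t_k\langle\nabla f(y),A_yu\rangle+o(t_k),
\]
so the lower limit is at least $\langle\nabla f(y),A_yu\rangle$ for this $y$. \hfill$\Box$

\section{Isotropically Lipschitz maps and a counterexample}\label{sec6}

For a map with nonempty convex compact values, set
\[
\sigma(x,p):=\max_{y\in F(x)}\langle p,y\rangle\qquad\text{and}\qquad Y(x,p):=\{y\in F(x):\langle p,y\rangle=\sigma(x,p)\}.
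\]
According to \cite[Definition~5.2]{DQ}, $F$ is locally \textit{isotropically Lipschitz} if, locally in $x,x'$ and uniformly in $p\in\R^\ell$,
\begin{equation}\label{eq:iso}
Y(x,p)\subset Y(x',p)+\kappa|x-x'|\mathrm B .
\end{equation}
Such a map is locally Lipschitz (take $p=0$). Proposition~\ref{crit} gives differentiability on whole fibres, without the assumptions of strict convexity and nonempty interior made in \cite[Theorem~5.5]{DQ}.

\begin{theorem}[whole fibres of isotropically Lipschitz maps]\label{iso}
Let $F:\R^d\tto\R^\ell$ be locally isotropically Lipschitz with nonempty convex compact values. Then for a.e. $x$ and all $y\in F(x)$, the map $F$ is uniformly differentiable, and hence differentiable, at $(x,y)$.
\end{theorem}

\noindent\textbf{Proof.} We work on a ball where \eqref{eq:iso} holds. Since $Y(x,p)$ is the subdifferential of $\sigma(x,\cdot)$ at $p$, the gradient of $\sigma(x',\cdot)-\sigma(x,\cdot)$ has norm at most $\kappa|x-x'|$ almost everywhere. So this difference is $\kappa|x-x'|$-Lipschitz. For \emph{a.e.} $x$, the function $\sigma(\cdot,p)$ is differentiable at $x$ for all rational $p$. By the preceding estimate it is then differentiable at $x$ for all $p$, and $g(p):=\nabla_x\sigma(x,p)$ is continuous in $p$. Fix such an $x$ outside the null set of Proposition~\ref{crit}.

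Let $y\in F(x)$ and let $N$ be the normal cone to $F(x)$ at $y$. For $p,q\in N$, the nonnegative function $\sigma(\cdot,p)+\sigma(\cdot,q)-\sigma(\cdot,p+q)$ vanishes at $x$, so $g(p+q)=g(p)+g(q)$. Being also positively homogeneous, $g$ agrees on $N$ with a linear map $p\mapsto A^Tp$.

Suppose that $\varphi$ is differentiable at $(x,z)$ with $z\notin F(x)$. Then $p:=\nabla_z\varphi(x,z)$ is a unit normal to $F(x)$ at the projection of $z$. Moreover $\varphi(x',z)\ge\langle p,z\rangle-\sigma(x',p)$, with equality at $x'=x$, so $\nabla_x\varphi(x,z)=-g(p)$. Letting $z\to y$, we see that every nonzero element of $\Gamma(x,y)$ has the form $(-g(p),p)=(-A^Tp,p)$ with $p\in N$. This is \eqref{eq:A}, and Proposition~\ref{crit} applies. \hfill$\Box$

\bigskip

One construction shows that neither Theorem~\ref{main} extends to real analytic values, nor Theorem~\ref{iso} to weaker moduli.

\begin{theorem}[failure on every fibre]\label{counter}
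Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\to0$. There is a $1$-Lipschitz map $F:\R\tto\R^2$ such that:

\smallskip\noindent$\mathrm{(i)}$ each $F(x)$ is a convex body bounded by a real analytic curve with curvature in $[\frac13,1]$;

\smallskip\noindent$\mathrm{(ii)}$ $|Y(x,p)-Y(x',p)|\le\omega(|x-x'|)$ for all $x\ne x'$ and $p\ne0$;

\smallskip\noindent$\mathrm{(iii)}$ for every $x\in\R$, the cone $T_{\gph F}(x,y)$ is nonconvex for all $y$ in a dense $G_\delta$ subset of $\partial F(x)$.
\end{theorem}

\noindent\textbf{Proof.} Replacing $\omega(t)$ by $\min\{\omega(t),t^{2/3}\}$, we may assume $\omega(t)\le t^{2/3}$. Let $\mathcal X$ be the set of continuous real functions $h(x,\theta)$, $2\pi$-periodic in each variable, such that for all $x\ne x'$ and all $\theta$
\begin{align}
|h(x,\theta)-h(x',\theta)|&\le|x-x'|,\label{a}\\
\textstyle\sum_{n\in\mathbb Z}e^{|n|}\,|\hat h(x,n)|&\le1,\label{b}\\
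|h(x,\theta)-h(x',\theta)|+|h_\theta(x,\theta)-h_\theta(x',\theta)|&\le\omega(|x-x'|).\label{c}
\end{align}
Here $\hat h(x,n)$ are the Fourier coefficients in $\theta$. By \eqref{b}, the functions $h(x,\cdot)$ are real analytic with uniformly bounded second derivatives. It follows that $\mathcal X$ is complete for the uniform distance. It is also convex, contains $0$, and is invariant under translations of the variables and under $x\mapsto-x$.

For $h\in\mathcal X$, condition \eqref{b} gives $|h+h_{\theta\theta}|\le1$. Thus $2+h(x,\theta)$ is the support function, in the direction $p(\theta):=(\cos\theta,\sin\theta)$, of a convex body $F(x)$ with radius of curvature in $[1,3]$. Its boundary has the regular analytic parametrization
\[
Y(x,p(\theta))=(2+h(x,\theta))\,p(\theta)+h_\theta(x,\theta)\,p'(\theta).
\]
So $F$ is $1$-Lipschitz and satisfies (i) and (ii). We show that (iii) holds for a generic $h\in\mathcal X$.

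For a rational open interval $I$, an integer $j\ge1$ and $s\in\{-1,1\}$, let $\mathcal X(I,j,s)$ be the set of $h\in\mathcal X$ such that for every $x$ there are $\theta\in I$ and $t\in(0,1/j)$ with
\begin{equation}\label{eq:wit}
h(x+st,\theta)-h(x,\theta)>t/3 .
\end{equation}
This set is open, by periodicity and compactness.

\smallskip\noindent\textit{Claim.} The set $\mathcal X(I,j,s)$ is dense in $\mathcal X$.

\smallskip\noindent By symmetry we take $s=1$. Convolution with Fej\'er kernels preserves $\mathcal X$. It therefore suffices to approximate a trigonometric polynomial $g\in(1-\eps)\mathcal X$, where $0<\eps<\frac12$.

Choose smooth $2\pi$-periodic functions $S_1,\dots,S_M$ with $-\eps/8\le S_i'\le1$ such that at every point some $S'_i$ equals $1$. (Take translates of one function whose derivative equals $1$ on a short arc.) Choose points $\theta_1,\dots,\theta_M\in I$, distinct modulo $2\pi$. By the Weierstrass theorem there are trigonometric polynomials $\psi_i\ge0$ with $\sum\psi_i\le1$ and $\psi_i(\theta_i)\ge0.99$. For a positive integer $\nu$ put
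\[
r_\nu(x,\theta):=\frac1\nu\Big(\frac12-g_x(x,\theta)\Big)\sum_{i=1}^M\psi_i(\theta)\,S_i(\nu x).
\]
Then $r_\nu\to0$ uniformly and, uniformly in $(x,\theta)$,
\begin{equation}\label{eq:slope}
\partial_x(g+r_\nu)=(1-\lambda)\,g_x+\frac\lambda2+O(1/\nu),\qquad\lambda:=\sum_i\psi_i(\theta)S_i'(\nu x)\in[-\eps/8,1].
\end{equation}

We check that $g+r_\nu\in\mathcal X$ for large $\nu$. The right-hand side of \eqref{eq:slope} has absolute value at most $1-\eps+\frac3{16}\eps+O(1/\nu)$, which gives \eqref{a}. The function $r_\nu$ is $O(1/\nu)$ and is a trigonometric polynomial in $\theta$ of degree bounded independently of $\nu$, which gives \eqref{b}. Finally, $r_\nu$ and $\partial_\theta r_\nu$ are $O(1/\nu)$, and their $x$-derivatives are bounded independently of $\nu$. So the left-hand side of \eqref{c} for $r_\nu$ is at most $C\min\{t,1/\nu\}$, where $t=|x-x'|$. Choose $t_0>0$ with $Ct\le\eps\omega(t)$ for $t\le t_0$, and then $\nu$ with $C/\nu\le\eps\omega(t_0)$. This gives \eqref{c}.

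Given $x$, pick $i$ with $S_i'(\nu x)=1$. At $(x,\theta_i)$ we have $\lambda\ge0.98$, so the derivative in \eqref{eq:slope} is at least $0.47-O(1/\nu)>\frac13$. Hence $g+r_\nu\in\mathcal X(I,j,1)$ for large $\nu$, and the claim is proved.

\smallskip By Baire theorem, some $h$ belongs to all the sets $\mathcal X(I,j,s)$. Fix any $x\in\R$. For each $j$ and $s$, the set of $\theta$ satisfying \eqref{eq:wit} for some $t\in(0,1/j)$ is open and dense. Let $\theta$ belong to all these sets, and put $p:=p(\theta)$ and $y:=Y(x,p)$. The points $y$ so obtained form a dense $G_\delta$ subset of $\partial F(x)$.

For $s=\pm1$, take $t_k\searrow0$ satisfying \eqref{eq:wit} and set $y_k:=Y(x+st_k,p)$. As the radius of curvature is at least $1$, the body $F(x+st_k)$ contains the unit disc centered at $y_k-p$. The vector $w_k:=y+\frac14t_kp-y_k$ satisfies $\langle w_k,p\rangle\le-t_k/12$ by \eqref{eq:wit}, and $|w_k|^2=O(t_k^{4/3})$ by (ii). For large $k$ we thus have $|w_k+p|<1$, and so $y+\frac14t_kp\in F(x+st_k)$.

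Therefore both $(1,p/4)$ and $(-1,p/4)$ belong to $T_{\gph F}(x,y)$. Their midpoint $(0,p/4)$ does not, because by \eqref{a} every $(u,v)\in T_{\gph F}(x,y)$ satisfies $\langle p,v\rangle\le|u|$. This proves (iii). \hfill$\Box$

\begin{remark}
(i). For differentiability at \emph{almost every} boundary point, no isotropic assumption is needed. Let $F$ be locally Lipschitz with convex compact values, and let $c\in\operatorname{int}F(\bar x)$. For $x$ near $\bar x$, the gauge $\gamma(x,\cdot)$ of $F(x)-c$ is locally Lipschitz jointly in both variables. The tangent cone to $\gph F$ is a half-space at each boundary point $(x,y)$ such that $\gamma$ is differentiable at $(x,y-c)$. By homogeneity and the theorems of Rademacher and Fubini, this happens for \emph{a.e.} $x$ and \emph{a.e.} $y\in\partial F(x)$. Together with Theorems~\ref{iso} and~\ref{counter}, this answers the question raised in \cite[Remark~5.6]{DQ}: the isotropic assumption is superfluous for almost all $y$, whereas for all $y$ it is sufficient and its modulus is sharp.

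\smallskip\noindent(ii). The support functions in Theorem~\ref{counter} extend to a fixed complex strip with a uniform bound. So uniform analyticity of the values is not enough. In Proposition~\ref{ca}, the Lipschitz continuity of $F$ controls the equations on a \emph{complex} open set, and this is what separates the two cases.

\smallskip\noindent(iii). Pure dimension is used in Proposition~\ref{ca} to count sheets. We have not treated points where complex analytic components of different dimensions meet, unless the value is semialgebraic there.
\end{remark}

\end{document}
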